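\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bA}{{\bf A}}
\newcommand{\bX}{{\bf X}}
\newcommand{\br}{{\bf r}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Prescribed harmonic Ritz values and GMRES residual norms can force
factorially ill-conditioned eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how nonnormal a matrix must be if GMRES is to produce prescribed harmonic
Ritz values in its first $m$ steps. For the residual norms $\gamma^k$,
$0<\gamma<1$, and harmonic Ritz values in $[a,b]$, $0<a<b$, the least possible
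eigenvector condition number is $m!\,(2(b-a)/(\pi a\gamma)+o(1))^m$ in the worst
case. For a disk that excludes the origin, the rate is given by the Whittaker
constant. If the residual norms are prescribed only from step $m\ge2$ on,
beginning with a relative norm $\rho\in(0,1)$, the worst case over all
admissible harmonic Ritz value sets compatible with $\rho<1$ drops to exactly
$(1+\sqrt{1-\rho^2})/\rho$. For normal matrices, the harmonic Ritz values of any
two steps satisfy an inequality.
\end{abstract}

\section{Introduction}
GMRES \cite{saad} is a standard Krylov subspace method for non-Hermitian linear
systems, and inverse problems have shown how varied its behavior can be.
Greenbaum and Strako\v{s} \cite{gs} found that every GMRES convergence curve is
also produced by a unitary matrix. By the theorem of Greenbaum, Pt\'ak, and
Strako\v{s} \cite{gps}, every nonincreasing curve can be combined with arbitrary
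nonzero eigenvalues. Arioli, Pt\'ak, and Strako\v{s} \cite{aps} described all
systems with such data, and Duintjer Tebbens and Meurant \cite{dtm} added the
Ritz values of all steps to the data.

The corresponding result for harmonic Ritz values is due to Du \cite{du} and to
Du, Duintjer Tebbens, and Meurant \cite{ddm}. Apart from a compatibility
condition at steps of stagnation, harmonic Ritz values and residual norms can be
chosen independently. This result gives no control over the matrix. Since the
residual norms alone require no nonnormality at all, it is natural to ask how
much is required by the harmonic Ritz values. We measure it by the eigenvector
condition number $\kappa(\bA)$, prescribe the harmonic Ritz values of the first
$m$ steps, and leave the eigenvalues free.

In this note we show that the answer depends on which residual norms are
prescribed. Suppose that all of them are, and that they decrease at a geometric
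rate. Let the harmonic Ritz values lie in a positive interval, or in a disk that
excludes the origin. Then the worst case requires
$\kappa(\bA)=m!\,(C+o(1))^m$, and we determine $C>0$ (Theorem \ref{worst}).
Independent uniformly distributed values in such a disk typically require
$\sqrt{m!}\,e^{O(m)}$ (Theorem \ref{random}). If the residual norms before step
$m$ are left free, and the relative residual norm at step $m$ is $\rho\in(0,1)$,
then $\kappa(\bA)<(1+\sqrt{1-\rho^2})/\rho$ can be achieved for every admissible
set other than that of complete stagnation. This bound is sharp for each $m\ge2$
(Theorem \ref{last} and Proposition \ref{sharp}). It tends to $1$ as $\rho\to1$,
and yet for normal matrices not even two steps can be prescribed arbitrarily
(Theorem \ref{normal}).

We know of no earlier estimate of the nonnormality needed in \cite{du,ddm}.
Related work restricts the Ritz values of a single subspace, for normal matrices
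\cite{buj} or in terms of the Hermitian part and the singular values \cite{ce}.
Embree \cite{embree} connects misplaced Ritz values, including those of
\cite{dtm}, with transient growth. Chen and Soodhalter \cite{cs} study the
parametrization of \cite{aps} for tridiagonal Toeplitz matrices. Matalon and
Spillane \cite{ms} prescribe convergence curves by choosing the inner product,
a device that we also use.

Section 2 collects facts about GMRES polynomials and polynomial expansions.
Section 3 treats fully prescribed residual norms, and section 4 treats partially
prescribed ones.

We use the following notation. Norms of vectors and matrices are Euclidean and
spectral norms. The number $\kappa(\bA)$ is the minimum of
$\|\bX\|\|\bX^{-1}\|$ over all $\bX$ for which $\bX^{-1}\bA\bX$ is diagonal; it
is $\infty$ if there is no such $\bX$. We write $\PP_k$ for the complex
polynomials of degree at most $k$, and $\PP_k^0$ for those among them that
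vanish at $0$. We put $1/\infty=0$.

\section{Preliminaries}
A \emph{pair} $\{\bA,\br_0\}$ of order $n$ consists of a nonsingular matrix
$\bA\in\C^{n\times n}$ and an initial residual with $\|\br_0\|=1$. Let $\br_k$
be the GMRES residual at step $k$. Throughout we assume $\br_m\ne{\bf 0}$. Then
$n>m$, and
\begin{equation}\label{inner}
\ip fh:=(h(\bA)\br_0)^*f(\bA)\br_0
\end{equation}
is an inner product on $\PP_m$, whose norm we denote by $\|f\|$. We have
$\br_k=p_k(\bA)\br_0$, where the GMRES polynomial $p_k\in\PP_k$ is characterized
by $p_k(0)=1$ and $p_k\perp\PP_k^0$. It is related to the harmonic Ritz values
$\Theta^{(k)}=(\theta_1^{(k)},\ldots,\theta_k^{(k)})$ by
\begin{equation}\label{pk}
p_k(z)=\prod_{j=1}^k\bigl(1-z/\theta_j^{(k)}\bigr);
\end{equation}
see \cite{freund} and, for stagnation, \cite[Proposition 2.4]{du}.

Conversely, let $\Theta=\{\Theta^{(1)},\ldots,\Theta^{(m)}\}$ be given, with
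entries that are nonzero complex numbers or $\infty$. Define $p_k$ by
(\ref{pk}), and $p_0=1$. In accordance with \cite{du}, we call $\Theta$ an
\emph{admissible set of length $m$} if for each $k=1:m$ either $\deg p_k=k$ or
$p_k=p_{k-1}$. We put
$$d_k:=p_{k-1}-p_k,\qquad \rho_k:=\|\br_k\|,\qquad
g_k:=(\rho_{k-1}^2-\rho_k^2)^{1/2}.$$
Let $q_k$ be the monic multiple of $d_k$ if $d_k\neq0$, and $q_k=z^k$ otherwise.
The first two propositions restate familiar facts (compare \cite{ddm,gps}) in
the form that we need.

\begin{proposition}\label{orth}
Let $\Theta$ be admissible. If $q_1,\ldots,q_m,p_m$ are mutually orthogonal in
{\rm(\ref{inner})}, then the pair produces $\Theta$. If the pair produces
$\Theta$, then $d_1,\ldots,d_m,p_m$ are mutually orthogonal with norms
$g_1,\ldots,g_m,\rho_m$, and
\begin{equation}\label{c0}
\Bigl\|\sum_{k=0}^m c_kp_k\Bigr\|\ge g_1|c_0|\qquad(c_0,\ldots,c_m\in\C).
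\end{equation}
\end{proposition}

\begin{proof}
The first claim holds because $q_1,\ldots,q_k$ span $\PP_k^0$ and
$p_k=p_m+\sum_{j>k}d_j$. If the pair produces $\Theta$, then $d_k$ lies in
$\PP_k^0$ and is orthogonal to $\PP_{k-1}^0$. This gives the orthogonality and
the norms. The inner product of $\sum c_kp_k$ with $d_1$ is $c_0g_1^2$, which
gives (\ref{c0}).
\end{proof}

For a measure $\mu$ with finitely many nodes $\lambda_i$ and weights $w_i\ge0$,
let $\ip fh_\mu:=\sum_iw_if(\lambda_i)\overline{h(\lambda_i)}$ and
$\|f\|_\mu:=\ip ff_\mu^{1/2}$.

\begin{proposition}\label{compare}
{\rm(i)} For a pair with $\kappa(\bA)<\infty$ there is such a measure with
$\|f\|_\mu\le\|f\|\le\kappa(\bA)\|f\|_\mu$ on $\PP_m$. In particular, for
$f,h_1,h_2\in\PP_m$,
\begin{equation}\label{dom}
|f|\le|h_1|+|h_2|\ \text{ on }\C\quad\Longrightarrow\quad
\|f\|\le\kappa(\bA)(\|h_1\|+\|h_2\|).
\end{equation}

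{\rm(ii)} Let an inner product on $\PP_{n-1}$ with $\|1\|=1$ be given. Let $\mu$
have $n$ distinct nonzero nodes with positive weights, and let
$\alpha\|f\|_\mu\le\|f\|\le\beta\|f\|_\mu$ on $\PP_{n-1}$, where $\alpha>0$.
Then the inner product has the form {\rm(\ref{inner})} for a pair of order $n$
with $\kappa(\bA)\le\beta/\alpha$.
\end{proposition}

\begin{proof}
Let ${\bf\Lambda}={\rm diag}(\lambda_i)$. For (i), write
$\bA=\bX{\bf\Lambda}\bX^{-1}$ with $\|\bX^{-1}\|=1$ and $\|\bX\|=\kappa(\bA)$,
and take $w_i=|(\bX^{-1}\br_0)_i|^2$. Then $\|f\|_\mu=\|\bX^{-1}f(\bA)\br_0\|$.

For (ii), let $U:\PP_{n-1}\to\C^n$ be a linear isometry for the given inner
product, and let $Vf=(\sqrt{w_i}f(\lambda_i))_{i=1}^n$. The singular values of
$\bX=UV^{-1}$ lie in $[\alpha,\beta]$. With $\bA=\bX{\bf\Lambda}\bX^{-1}$ and
$\br_0=U1$ we get $f(\bA)\br_0=\bX Vf=Uf$.
\end{proof}

Next, we consider expansions in polynomials with restricted zeros. The
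Gontcharoff polynomial $G_j(x;z_0,\ldots,z_{j-1})$ is the polynomial of degree
$j$ in $x$ with $G_j^{(j)}=1$ and $G_j^{(i)}(z_i)=0$ for $i<j$. It is
translation invariant and homogeneous of degree $j$ in all its arguments
together. Let $H_j$ be the maximum of $|G_j(0;z_0,\ldots,z_{j-1})|$ over
$|z_0|=\cdots=|z_{j-1}|=1$. By a theorem of Evgrafov and Buckholtz
\cite{buck},
\begin{equation}\label{whit}
\lim_{j\to\infty}H_j^{1/j}=1/W,
\end{equation}
where $W$ is the Whittaker constant. It satisfies $0.7259<W<0.7378$
\cite{mac1,mac2}. Let $Z_j=1,1,1,2,5,16,\ldots$ be the Euler zigzag numbers,
defined by $\sum_{j\ge0} Z_jt^j/j!=\sec t+\tan t$, so that
$Z_j\sim2(2/\pi)^{j+1}j!$.

From now on $\Omega$ is either an interval $[a,b]$ with $0<a<b$, or a closed
disk of positive radius with $0\notin\Omega$. Let $c$ be its center and $r$ its
radius or half-length. Let $x_*$ be its point nearest to the origin, and put
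\begin{equation}\label{omega}
\delta:=|x_*|=|c|-r,\qquad \Delta:=|c|+r,\qquad
\omega:=\begin{cases}2(b-a)/\pi&\text{for the interval},\\
r/W&\text{for the disk}.\end{cases}
\end{equation}
Given monic polynomials $P_k$ of degree $k=0,1,\ldots$ with all zeros in
$\Omega$, define $\pi_{jk}(x)$ by
$$(z-x)^j=\sum_{k=0}^j\pi_{jk}(x)P_k(z).$$
Finally, let $M_j$ be the maximum of $j!\,|G_j|$ when all arguments range over
$\Omega$.

The growth of the $\pi_{jk}$ is a classical topic in Whittaker's theory of basic
sets of polynomials \cite{whittaker}, where zeros in a disk were considered by
Nassif, Boas \cite{boas}, and others. The constant for Gontcharoff interpolation
on an interval goes back to Schoenberg \cite{schoenberg}. We claim no novelty
for the next proposition, but we prove it because we have no reference for this
form.

\begin{proposition}\label{basic}
{\rm(i)} $|\pi_{jk}(x)|\le\binom jkM_{j-k}$ for all $x\in\Omega$.

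{\rm(ii)} For each $j$ there are $\theta_1,\ldots,\theta_j\in\Omega$ such that
$|\pi_{j0}(x_*)|=M_j$ when $P_l=(z-\theta_l)^l$ for $l=1:j$.

{\rm(iii)} $(M_j/j!)^{1/j}\to\omega$. For the interval, $M_j=(b-a)^jZ_j$, and in
{\rm(ii)} one can take $\theta_j=b$, $\theta_{j-1}=a$, $\theta_{j-2}=b$, and so
on.
\end{proposition}

\begin{proof}
Suppose first that $P_l=(z-\theta_l)^l$ for all $l$. Every $F\in\PP_j$ satisfies
$F(x)=\sum_{i=0}^jF^{(i)}(z_i)G_i(x;z_0,\ldots,z_{i-1})$. Taking $F(x)=(z-x)^j$
and $z_i=\theta_{j-i}$, with $z_j$ arbitrary, we obtain
\begin{equation}\label{gont}
\pi_{jk}(x)=(-1)^{j-k}\frac{j!}{k!}\,G_{j-k}(x;\theta_j,\ldots,\theta_{k+1}).
\end{equation}
This proves (i) for pure powers. It also shows that $M_j$ is the maximum of
$|\pi_{j0}(x)|$ over pure powers and $x\in\Omega$.

In general, the coefficient matrix of $P_0,\ldots,P_j$ is unit triangular. By
Cramer's rule, $\pi_{jk}(x)$ is therefore affine in each zero of each $P_l$, and
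symmetric in the zeros of $P_l$.

\emph{The disk.} The Grace--Walsh--Szeg\H{o} theorem \cite[\S3.4]{rs} states
that any value taken on $\Omega^l$ by a symmetric multiaffine function is also
taken at a point $(\theta,\ldots,\theta)$ with $\theta\in\Omega$. Applied to
each $P_l$ in turn, it reduces (i) to pure powers. By the maximum principle,
$M_j$ is attained with $x$ on the boundary, and a rotation about $c$ moves $x$
to $x_*$. This proves (ii). The $i$th derivative of $G_j$ is
$G_{j-i}(x;z_i,\ldots,z_{j-1})$, so Taylor expansion at $c$ and the maximum
principle give
$$H_j\le \frac{M_j}{j!\,r^j}\le\sum_{i=0}^j\frac{H_{j-i}}{i!}.$$
Now (iii) follows from (\ref{whit}).

\emph{The interval.} When maximizing $|\pi_{jk}(x)|$ we may assume that every
zero is $a$ or $b$. Fix $k$. For $l\ge k$ and $i=0:l$, let $y_{li}$ be the
coefficient of $P_k$ in $(z-a)^i(z-b)^{l-i}$. Then
$$y_{ki}=1,\qquad y_{l,i+1}-y_{li}=(b-a)\,y_{l-1,i}\quad(l>k),$$
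and $\pi_{jk}(x)$ is a convex combination of $y_{j0},\ldots,y_{jj}$. Each row
$l>k$ has a zero entry, at the position $i_0$ that corresponds to $P_l$.

Define $Y_{ki}=1$, and for $l>k$ let $Y_{lt}$ be $b-a$ times the sum of the $t$
largest entries in row $l-1$ of $Y$, for $t=0:l$. We claim that the
nondecreasing rearrangement of $(|y_{li}|)_i$ is bounded entrywise by
$(Y_{lt})_t$. Indeed, at least $t+1$ positions $i$ satisfy $|i-i_0|\le t$. At
these, $|y_{li}|$ is at most $b-a$ times a sum of at most $t$ moduli from row
$l-1$, and so $|y_{li}|\le Y_{lt}$ by induction.

Equality holds if the $P_l$ are alternately $(z-a)^l$ and $(z-b)^l$. In that
case each row has constant sign and monotone moduli, and the next row is summed
starting from the end where these moduli are largest. Hence the maximum of
$|\pi_{jk}(x)|$ is $Y_{jj}$, and it is attained by alternating pure powers with
$x=a$ and $P_j=(z-b)^j$. This proves (i) and (ii). For $k=0$, the recurrence for
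$Y_{lt}/(b-a)^l$ is that of the Seidel--Entringer triangle, whose $l$th row ends
in $Z_l$ \cite{msy}. This proves (iii).
\end{proof}

\section{Nonnormality for prescribed GMRES residual norms}
Fix a sequence $1=\rho_0>\rho_1>\rho_2>\cdots$ of positive numbers such that
\begin{equation}\label{rate}
\lim_{k\to\infty}g_k^{1/k}=\gamma>0.
\end{equation}
Necessarily $\gamma\le1$. The main example is $\rho_k=\gamma^k$ with
$0<\gamma<1$. We write $\Theta\subset\Omega$ if all entries of $\Theta$ lie in
$\Omega$. For such a set of length $m$, let $\kappa_m(\Theta)$ be the infimum of
$\kappa(\bA)$ over all pairs, of any order, that produce $\Theta$ and the
residual norms $\rho_1,\ldots,\rho_m$.

\begin{theorem}\label{worst}
Under {\rm(\ref{rate})}, with $\omega$ and $\delta$ as in {\rm(\ref{omega})},
$$\lim_{m\to\infty}\Bigl(\frac1{m!}\sup_{\Theta\subset\Omega}
\kappa_m(\Theta)\Bigr)^{1/m}=\frac{\omega}{\delta\gamma}.$$
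The same holds if only pairs of order $m+1$ are allowed.
\end{theorem}

The proof rests on two estimates for fixed $m$. The first holds for all residual
norms.

\begin{proposition}\label{lower}
For each $m\ge3$ there is a set $\Theta\subset\Omega$ of length $m$ such that
every pair producing $\Theta$ satisfies
$$\kappa(\bA)\ge\frac{g_1\,M_{m-2}}{3\,\delta^{m-2}\,g_m^{1-2/m}}.$$
\end{proposition}

\begin{proof}
Take $\theta_1,\ldots,\theta_{m-2}$ from Proposition \ref{basic}(ii) with
$j=m-2$. Put $s=1-z/x_*$ and define $\Theta$ by
$$p_k=(1-z/\theta_k)^k\quad(k=1:m-2),\qquad p_{m-1}=s^{m-1},\qquad p_m=s^m.$$
Let $f=s^{m-2}-s^{m-1}$. In the basis $p_0,\ldots,p_m$, the coefficient of $p_0$
in $f$ is $(-x_*)^{2-m}\pi_{m-2,0}(x_*)$. By (\ref{c0}),
$$\|f\|\ge g_1M_{m-2}/\delta^{m-2}.$$
Now let $t=g_m^{1/m}\in(0,1]$, and note that $d_m=sf$. Where $|s|\ge t$ we have
$|f|\le|d_m|/t$, and elsewhere $|f|\le2t^{m-2}$. By (\ref{dom}),
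$\|f\|\le\kappa(\bA)(t^{m-1}+2t^{m-2})\le3\kappa(\bA)t^{m-2}$.
\end{proof}

In the rest of this section, $P_k$ is the monic multiple of $p_k$, and
$\pi_{jk}:=\pi_{jk}(c)$.

\begin{proposition}\label{upper}
Let $\Theta\subset\Omega$ have length $m$, let $R>|c|$, and put
$T=(R+r)/\delta$. There is a pair of order $m+1$ that produces $\Theta$ and
$\rho_1,\ldots,\rho_m$ and satisfies
\begin{equation}\label{upperbound}
\kappa(\bA)\le\Bigl(2\sum_{k=1}^{m+1}\frac{T^k}{g_k}\Bigr)
\Bigl(\sum_{j=0}^mR^{-j}\sum_{k=0}^j|\pi_{jk}|\Delta^k\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Give $\PP_m$ the inner product for which $d_1/g_1,\ldots,d_m/g_m,p_m/\rho_m$ are
orthonormal. Then $\|p_k\|=\rho_k$ for $k=0:m$. Let $\mu$ have weight $1/(m+1)$
at each of $m+1$ equally spaced nodes on the circle $|z-c|=R$, which does not
pass through $0$.

On this circle $|p_k|\le T^k$, and $|d_k|\le2T^k$ since $T>1$. Also
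$\rho_m\ge g_{m+1}$. Expanding $f$ in the orthonormal basis above, we see that
$\|f\|_\mu/\|f\|$ is at most the first factor in (\ref{upperbound}). The
polynomials $R^{-j}(z-c)^j$, $j=0:m$, are orthonormal for $\mu$, and
$\|P_k\|=|P_k(0)|\rho_k\le\Delta^k$. Expanding $f$ in these polynomials, we see
that $\|f\|/\|f\|_\mu$ is at most the second factor. Propositions
\ref{compare}(ii) and \ref{orth} now give the pair.
\end{proof}

\begin{proof}[Proof of Theorem \ref{worst}]
Propositions \ref{lower} and \ref{basic}(iii) show that the lower limit is at
least $\omega/(\delta\gamma)$. For the upper limit, let $\omega'>\omega$ and
choose $C$ with $M_j\le Cj!\,\omega'^j$ for all $j$. By Proposition
\ref{basic}(i),
$$\sum_{k=0}^j|\pi_{jk}|\Delta^k\le C\sum_{k=0}^j\frac{j!}{k!}\,
\omega'^{\,j-k}\Delta^k\le Ce^{\Delta/\omega'}j!\,\omega'^j.$$
Since $j!\le m!/(m-j)!$, the second factor in (\ref{upperbound}) is at most
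$Ce^{(\Delta+R)/\omega'}m!\,(\omega'/R)^m$, for every $\Theta\subset\Omega$. The
$m$th root of the first factor tends to $T/\gamma$, because $T>1\ge\gamma$. Thus
the upper limit is at most $\omega'(R+r)/(R\delta\gamma)$. Let $R\to\infty$ and
$\omega'\to\omega$.
\end{proof}

\begin{remark}
For $\Omega=[1,2]$ and $\rho_k=2^{-k}$, Proposition \ref{lower} gives
$\kappa(\bA)\ge2^{m-2}Z_{m-2}/6$. This exceeds $10^{17}$ for $m=20$, although
every prescribed harmonic Ritz value is $1$ or $2$. In the setting of
\cite{du,ddm}, where all $n$ steps are prescribed, the proposition applies with
$m=n-1$ for every choice of the eigenvalues $\Theta^{(n)}$.
\end{remark}

The sets in Proposition \ref{lower} are special. Superexponential growth,
however, is typical.

\begin{theorem}\label{random}
Assume {\rm(\ref{rate})}, let $\Omega$ be a disk, and let the entries of
$\Theta$ be independent and uniformly distributed on $\Omega$. Then
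$$\E\,\bigl|\log\kappa_m(\Theta)-\log\sqrt{m!}\,\bigr|=O(m).$$
In particular, $\log\kappa_m(\Theta)/(m\log m)\to1/2$ in probability.
\end{theorem}

\begin{proof}
The function $\kappa_m$ is measurable, being an infimum over $n$ of
semialgebraic functions. The constants $C_i$ below depend only on $\Omega$ and
on the sequence $(\rho_k)$. Let $e_i^{(j)}$ be the $i$th elementary symmetric
function of $\theta_1^{(j)}-c,\ldots,\theta_j^{(j)}-c$. Expanding $P_j$ in
powers of $z-c$ gives
\begin{equation}\label{rec}
\pi_{kk}=1,\qquad
\pi_{jk}=\sum_{i=1}^{j-k}(-1)^{i-1}e_i^{(j)}\pi_{j-i,k}\quad(j>k).
\end{equation}
For fixed $j$, the $e_i^{(j)}$ are orthogonal random variables with
$\E|e_i^{(j)}|^2=\binom ji(r^2/2)^i$, and they are independent of the $\pi_{lk}$
with $l<j$. Since $\sum_{i\ge1}2^{-i}/i!<1$, induction on $j$ yields
$$\E|\pi_{jk}|^2=\sum_{i=1}^{j-k}\binom ji\Bigl(\frac{r^2}2\Bigr)^i
\E|\pi_{j-i,k}|^2\le\frac{j!}{k!}\,r^{2(j-k)}.$$
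Hence (\ref{upperbound}), with a fixed $R$, gives
$\E\,\kappa_m(\Theta)\le C_1^m\sqrt{m!}$.

For a lower bound, note that $|z-\theta|\ge|z-c|/2$ when $\theta\in\Omega$ and
$|z-c|\ge2r$. So $|z-c|^m\le(2r)^m+(2\Delta)^m|p_m(z)|$ on $\C$. From (\ref{c0})
and (\ref{dom}) we get
\begin{equation}\label{pim}
g_1|\pi_{m0}|\le2(2\Delta)^m\kappa_m(\Theta).
\end{equation}
Multiply all the numbers $\theta_l^{(j)}-c$ of one step $j$ by $\zeta$, where
$|\zeta|=1$. This preserves the law of $\Theta$. By (\ref{rec}), it turns
$\pi_{j0}$ into $\zeta$ times a polynomial in $\zeta$ with constant term
$e_1^{(j)}\pi_{j-1,0}$. Averaging over $\zeta$ and using Jensen's formula, we
obtain
$$\E\log|\pi_{j0}|\ge\E\log|e_1^{(j)}|+\E\log|\pi_{j-1,0}|.$$
The real part of $e_1^{(j)}$ is a sum of $j$ independent copies of a bounded
centered variable with bounded density. By the local limit theorem
\cite[Chapter VII]{petrov}, the densities of $j^{-1/2}\,{\rm Re}\,e_1^{(j)}$
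converge uniformly to a normal density, and so they are bounded uniformly in
$j$. Hence $\E\log|e_1^{(j)}|\ge\frac12\log j-C_2$. Summing over $j$ and using
(\ref{pim}), we find $\E\log\kappa_m(\Theta)\ge\log\sqrt{m!}-C_3m$.

Thus $L=\log(\kappa_m(\Theta)/(C_1^m\sqrt{m!}))$ satisfies
$\E\max(L,0)\le\E e^L\le1$ and $\E L\ge-C_4m$. It follows that
$\E|L|\le2+C_4m$.
\end{proof}

\section{Nonnormality for partially prescribed GMRES residual norms}
The lower bounds of section 3 contain the factor $g_1$, so they can be evaded if
GMRES is allowed to make little progress at first. We now leave the residual
norms before step $m$ free. For $0<\rho<1$ put
$$\sigma:=\sqrt{1-\rho^2},\qquad
K(\rho):=\frac{1+\sigma}{\rho}=\Bigl(\frac{1+\sigma}{1-\sigma}\Bigr)^{1/2}.$$
A set without finite entries forces $\|\br_m\|=1$, and it is produced by a
unitary matrix. We therefore exclude it.

\begin{theorem}\label{last}
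Let $\Theta$ be an admissible set of length $m$ with at least one finite entry.
Let $n>m$ and $1>\rho=\rho_m\ge\rho_{m+1}\ge\cdots\ge\rho_{n-1}>0$. Then there
is a pair of order $n$ that produces $\Theta$, has $\|\br_k\|=\rho_k$ for
$k=m:n-1$, and satisfies $\kappa(\bA)<K(\rho)$.
\end{theorem}

\begin{proof}
If $m'=\deg p_m<m$, then $m'\ge1$ and $p_{m'}=\cdots=p_m$. Since GMRES
polynomials are unique, it then suffices to prescribe the first $m'$ tuples of
$\Theta$ and the norms $\rho_{m'}=\cdots=\rho_m$. So we may assume $\deg p_m=m$.
Multiplying $\bA$ by a nonzero scalar multiplies $\Theta$ by that scalar, and
changes neither $\kappa(\bA)$ nor the residual norms. So we may also assume that
$$u:=(1-p_m)/\sigma\in\PP_m^0$$
is monic. Let $J$ be the open interval $(1-\sigma,1+\sigma)$. We shall apply
Proposition \ref{compare}(ii) with $\alpha^2,\beta^2\in J$. In parts (i)--(iii)
below, limits refer to $R\to\infty$, and $\eta:=R^{-m}$.

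(i) \emph{The inner product on $\PP_m$.} Let $q_1,\ldots,q_m,p_m$ be orthogonal,
with $\|p_m\|=\rho$ and $\|q_k\|=R^{k-m}$ for $k<m$. Choose $\|q_m\|$ so that
$\|u\|=1$. This is possible for large $R$, and $\|q_m\|\to1$. From
$1=p_m+\sigma u$ we get $\|1\|=1$ and $\ip u1=\sigma$.

Put $\phi_j=R^{m-j}z^j$ for $j=1:m$. Since $z^j-q_j$ is a fixed combination of
$q_1,\ldots,q_{j-1}$, we have $\|\phi_j-R^{m-j}q_j\|=O(1/R)$. Similarly
$\|u-q_m\|=O(1/R)$. Thus the Gram matrix of the $\phi_j$ tends to the identity,
and $\ip{\phi_j}u\to0$ for $j<m$.

(ii) \emph{The measure.} We look for nodes $\lambda_i=R\zeta_i$, $i=1:m$, with
$\zeta_m=1$ and
\begin{equation}\label{quad}
\frac1m\sum_{i=1}^m\frac{f(\lambda_i)}{u(\lambda_i)}=\ip fu
\qquad(f\in\PP_m^0).
\end{equation}
This holds automatically for $f=u$. The remaining conditions are
$$\frac1m\sum_{i=1}^m\frac{\zeta_i^j}{R^{-m}u(R\zeta_i)}=\ip{\phi_j}u,
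\qquad j=1:m-1.$$
The polynomial $R^{-m}u(R\zeta)$ tends to $\zeta^m$, so the limiting system is
$\sum_i\zeta_i^{j-m}=0$. It is solved by the $m$th roots of unity. Its Jacobian
with respect to $\zeta_1,\ldots,\zeta_{m-1}$ is $[(j-m)\zeta_i^{j-m-1}]$, a
nonsingular scaled Vandermonde matrix. We apply the implicit function theorem,
with the coefficients of $R^{-m}u(R\zeta)$ and the right-hand sides as
parameters. For large $R$ it gives a solution of (\ref{quad}) in which the
$\zeta_i$ tend to the distinct $m$th roots of unity. In particular
$\eta\,u(\lambda_i)\to1$.

Let $\mu$ have the weight $w_i=1/(m|u(\lambda_i)|^2)$ at $\lambda_i$, and the
weight $w_0=1-\sum_{i=1}^mw_i=1-O(\eta^2)$ at $0$. Then
$$\|1\|_\mu=1,\qquad \ip u1_\mu=\eta+o(\eta),\qquad
\ip fu_\mu=\ip fu\quad(f\in\PP_m^0),$$
where the last identity is (\ref{quad}). The Gram matrix of the $\phi_j$ for
$\mu$ also tends to the identity. Hence $\|h\|_\mu=(1+o(1))\|h\|$ uniformly for
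$h\in\PP_m^0$.

(iii) \emph{Comparison on $\PP_m$.} Write $f\in\PP_m$ as
$$f=x_+\frac{1+u}{\sqrt2}+x_-\frac{1-u}{\sqrt2}+h,\qquad
h\in\PP_m^0,\quad\ip hu=0.$$
Then $\ip h1=0$ and $\ip hu_\mu=0$. Since $h(0)=0$, we also have
$|\ip h1_\mu|\le(1-w_0)^{1/2}\|h\|_\mu=O(\eta)\|h\|$. Using
$2\eta|x_\pm|\|h\|\le\eta^{3/2}|x_\pm|^2+\eta^{1/2}\|h\|^2$, we obtain,
uniformly in $f$,
\begin{align*}
\|f\|^2&=(1+\sigma)|x_+|^2+(1-\sigma)|x_-|^2+\|h\|^2,\\
\|f\|_\mu^2&=(1+\eta+o(\eta))|x_+|^2+(1-\eta+o(\eta))|x_-|^2+(1+o(1))\|h\|^2.
\end{align*}
For large $R$ the three quotients of corresponding coefficients lie in $J$. Also
$\rho^2=1-\sigma^2\in J$. We can therefore fix $R$ such that
\begin{equation}\label{inJ}
\rho^2/w_0\in J\qquad\text{and}\qquad
\|f\|^2/\|f\|_\mu^2\in J\quad(0\ne f\in\PP_m).
\end{equation}

(iv) \emph{Splitting the node at $0$.} Let $N=n-m$. There is a pair of order $N$
with a unitary matrix and residual norms $\rho_{m+j}/\rho$, $j=0:N-1$; see
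\cite{gs}, or take $\{{\bf Q},{\bf e}_1\}$ from
\cite[Propositions 2.1 and 2.2]{du}. Its inner product is that of a probability
measure $\nu$ with distinct unimodular nodes $\xi_1,\ldots,\xi_N$ and positive
weights $v_1,\ldots,v_N$. For $\varepsilon>0$ and $h\in\PP_{N-1}$ put
$\hat h=\ip h1_\nu$ and
$$(\Phi h)(z)=\hat h\,p_m(z)+\bigl(h(z/\varepsilon)-\hat h\bigr)
\prod_{i=1}^m(1-z/\lambda_i).$$
The map $\Phi$ is linear, with $\Phi1=p_m$, $(\Phi h)(0)=h(0)$, and
$\deg\Phi h=m+\deg h$ for $h\neq0$. Therefore
$\PP_{m+j}=\PP_m^0\oplus\Phi\PP_j$ for $j=0:N-1$. Extend the inner product to
$\PP_{n-1}$ by
$$\|f+\Phi h\|^2:=\|f\|^2+\rho^2\|h\|_\nu^2
=\|f+\hat hp_m\|^2+\rho^2\|h-\hat h\|_\nu^2\qquad(f\in\PP_m^0).$$
The least norm of a polynomial in $\PP_{m+j}$ with value $1$ at $0$ is then
$\rho_{m+j}$, for every $\varepsilon$.

Form $\mu_\varepsilon$ from $\mu$ by replacing the node $0$ with the nodes
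$\varepsilon\xi_i$, of weights $w_0v_i$. For small $\varepsilon$ it has $n$
distinct nonzero nodes. At $\lambda_i$, the polynomial $f+\Phi h$ agrees with
$f+\hat hp_m$. At $\varepsilon\xi_i$, its value tends to $h(\xi_i)$ as
$\varepsilon\to0$. Hence
$$\|f+\Phi h\|_{\mu_\varepsilon}^2\to
\|f+\hat hp_m\|_\mu^2+w_0\|h-\hat h\|_\nu^2 .$$
This limit and $\|f+\Phi h\|^2$ are positive definite forms in $(f,h)$ that do
not depend on $\varepsilon$. By (\ref{inJ}), the quotient of the latter by the
former takes its values in a compact subset of $J$. So does
$\|f+\Phi h\|^2/\|f+\Phi h\|_{\mu_\varepsilon}^2$ for small $\varepsilon$.
Proposition \ref{compare}(ii) gives a pair with $\kappa(\bA)<K(\rho)$ and the
required residual norms. By Proposition \ref{orth}, it produces $\Theta$.
\end{proof}

The constant cannot be lowered. As $m$ grows, this remains so even for harmonic
Ritz values in an arbitrarily short fixed interval. The proof uses the idea
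behind Wielandt's inequality \cite[\S7.4]{hj}: turning a right angle into the
angle $\arcsin\rho$ takes a map of condition number at least $K(\rho)$.

\begin{proposition}\label{sharp}
Let $0<\rho<1$ and $1\le K<K(\rho)$. For every $m\ge2$ there is a set $\Theta$
of length $m$, with finite entries, that is produced by no pair with
$\|\br_m\|=\rho$ and $\kappa(\bA)\le K$. If $m$ is large enough, depending on
$\Omega$, $\rho$, and $K$, then one can choose $\Theta\subset\Omega$.
\end{proposition}

\begin{proof}
Suppose that such a pair produces $\Theta$. Take $\mu$ from Proposition
\ref{compare}(i), and let $u=(1-p_m)/\sigma$. Then $\|u\|=1$ and
$\|1\pm u\|^2=2(1\pm\sigma)$, so
$$\frac{2(1+\sigma)}{K^2}-2(1-\sigma)\le\|1+u\|_\mu^2-\|1-u\|_\mu^2
\le4|\ip u1_\mu|.$$
For $t>0$, the nodes with $|\lambda_i|>t$ contribute at most
$\|u\|_\mu\|z\|_\mu/t$ to $|\ip u1_\mu|$. The total weight is at most $1$, and
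$\|z\|=g_1|\theta_1^{(1)}|$ because $d_1=z/\theta_1^{(1)}$. Therefore
\begin{equation}\label{wiel}
0<\frac{1+\sigma}{K^2}-(1-\sigma)\le2\max_{|z|\le t}|u(z)|
+\frac{2g_1|\theta_1^{(1)}|}{t}.
\end{equation}
Fix finite $\Theta^{(2)},\ldots,\Theta^{(m)}$, and take $\theta_1^{(1)}=t^2$.
Since $u(0)=0$ and $g_1\le1$, (\ref{wiel}) fails for small $t$.

For the second claim, take $\Theta$ from Proposition \ref{lower} and $t=m^{-2}$.
Then $g_1\le3K\delta^{m-2}/M_{m-2}$, which decays faster than any power of $m$.
Moreover $|\theta_1^{(1)}|\le\Delta$, and
$|u(z)|\le((1+t/\delta)^m-1)/\sigma$ for $|z|\le t$. So the right-hand side of
(\ref{wiel}) tends to $0$, and (\ref{wiel}) fails for large $m$.
\end{proof}

Since $K(\rho)\to1$ as $\rho\to1$, every admissible set of length $m$ is
produced by matrices of order $m+1$ with $\kappa(\bA)$ arbitrarily close to $1$.
The value $1$ itself cannot always be reached, whatever the order and the
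residual norms.

\begin{theorem}\label{normal}
If $\bA$ is normal, then for $1\le i\le k<l\le m$,
$$\frac1{|\theta_i^{(k)}|}\le2\Bigl(\sum_{j\ne i}\frac1{|\theta_j^{(k)}|}
+\sum_{j=1}^l\frac1{|\theta_j^{(l)}|}\Bigr).$$
\end{theorem}

\begin{proof}
We may assume that $\theta_i^{(k)}$ is finite and, after scaling, that it equals
$1$. Let $S$ be the sum in parentheses, and suppose that $S<1/2$. Write
$p_k=(1-z)s$. The $j$th Taylor coefficient of $p_l/s$ at $0$ has modulus at most
$S^j$. Write $p_l/s=1-\tau z+\cdots$, so that $|\tau|\le S$, and put
$F=(1-\tau z)s-p_l$. For $S|z|<1$ we get $|F|\le|s|\,S^2|z|^2/(1-S|z|)$. Hence
$$|F|\le S^2|z|^2|s|+S|z||F|,$$
and this is trivially true for $S|z|\ge1$ as well. Since $\bA$ is normal,
(\ref{inner}) is the inner product of a measure. Multiplying by $|s|$ and
integrating gives
\begin{equation}\label{Fs}
|\ip Fs|\le S^2\|zs\|^2+S\|zs\|\|F\|.
\end{equation}
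Let $D=p_k-p_l$. The polynomials $zs$, $D$, and $p_l$ are mutually orthogonal,
because $zs\in\PP_k^0$ and $D\in\PP_l^0$. Moreover
$$s=zs+D+p_l,\qquad F=(1-\tau)zs+D.$$
With $y=\|D\|^2/\|zs\|^2$ and $X=|1-\tau+y|$, inequality (\ref{Fs}) reads
$X\le S^2+S(|1-\tau|^2+y)^{1/2}$. Since ${\rm Re}(1-\tau)>1/2$, we have $X>1/2$
and $X^2\ge|1-\tau|^2+y$. Thus $X\le S^2+SX$, and so $X\le S^2/(1-S)<1/2$, a
contradiction.
\end{proof}

\begin{remark}
In Theorem \ref{last}, no earlier residual norm $\rho_k<1$, $1\le k<m$, can be
prescribed with a bound on $\kappa(\bA)$ that is independent of $\Theta$. To see
this, take $p_k=1-z^k$ and $p_m=1-(z/\varepsilon)^m$. Then
$|z^k|\le\varepsilon^k(1+|1-p_m|)$ on $\C$, and (\ref{dom}) gives
$(1-\rho_k^2)^{1/2}=\|z^k\|\le2\varepsilon^k\kappa(\bA)$.
\end{remark}

\end{document}
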